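\documentclass[10pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsthm,amsmath,amssymb,xspace,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\states}{\mathbb S}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\ADAPT}{\textsf{ADAPT}\xspace}
\newcommand{\NONADAPT}{\textsf{NONADAPT}\xspace}
\newcommand{\AGREEDY}{\textsf{AGREEDY}\xspace}
\newcommand{\NBR}{\textsf{NBR}\xspace}
\newcommand{\OFFLINE}{\textsf{OFFLINE}\xspace}

\title{The Neighbor Property in Stochastic Submodular Maximization:\\
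The Value of Knowing Every State but One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study solutions to stochastic monotone submodular maximization that have the \emph{neighbor property}: the decision to test an item may depend on the states of all other items, but not on its own. Hellerstein, Kletenik, and Lin used this property as a relaxation of adaptivity. We ask how loose the relaxation can be, and give tight answers. For state-independent constraints on $n$ items, the worst-case gap to the optimal adaptive solution, and also to the optimal non-adaptive one, is $\Theta(\min\{1/\tau,n^{1/3}\})$, where $\tau$ is the smallest state probability. For fixed $\tau$ it is exactly $1/\tau$. When feasible sets have at most $k$ items the gap is $\Theta(k)$, but it drops to $\Theta(\sqrt k)$ if the utility extends to a monotone submodular function on item-state pairs. For a cardinality constraint, the gap to the optimal adaptive solution is exactly $1/(1-(1-\frac1k)^k)$, and the adaptive greedy algorithm guarantees this ratio.
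\end{abstract}

\section{Introduction}

In stochastic submodular maximization, each of $n$ items is in an independent random state, which is revealed when the item is tested. We may test any feasible set of items, and we receive a submodular utility that depends on the tested items and their states. A non-adaptive solution fixes its set in advance. An adaptive solution is a decision tree. An offline solution sees all the states before choosing.

Hellerstein, Kletenik, and Lin~\cite{HKL} compared these three kinds of solution. Inside one of their proofs they introduced a fourth. An offline solution has the \emph{neighbor property} if changing the state of one item never changes whether that item is tested. Every decision tree has this property, so the four optimal values satisfy
\[ \NONADAPT\le\ADAPT\le\NBR\le\OFFLINE. \]
They bounded the adaptivity gap of Stochastic Max Coverage by comparing \NONADAPT directly with \NBR.

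The relaxation is attractive because it is local and involves no order of testing. It also removes the obvious advantage of an offline solution, which is to pick an item because that item is in a good state. Indeed, for additive utilities $\NBR=\NONADAPT$. Adaptivity gaps are now known to be constant for a broad class of submodular utilities under arbitrary state-independent constraints~\cite{GNS,BSZ}, and one might expect the neighbor property to be the reason. This leads to a question that, as far as we know, has not been asked: \emph{how much larger than \ADAPT and \NONADAPT can \NBR be?}

Our main result is that the worst case of both ratios is $\Theta(\min\{1/\tau,n^{1/3}\})$, where $\tau$ is the smallest state probability. The upper bound holds for every monotone submodular utility and any number of states. The lower bound holds for coverage utilities with binary states. For fixed $\tau$ and growing $n$, the worst case is exactly $1/\tau$, the same as for unrestricted offline solutions. Thus no constant adaptivity gap follows from the neighbor property alone. The property does have an effect when $\tau$ is small, since $\OFFLINE/\ADAPT$ can then be arbitrarily close to $n$.

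Next we bound the gap in terms of the size $k$ of the largest feasible set. Here the answer depends on the definition of submodularity. It is $\Theta(\sqrt k)$ in the models of Asadpour and Nazerzadeh~\cite{AN} and of Bradac, Singla, and Zuzic~\cite{BSZ}, and $\Theta(k)$ in the more general model of~\cite{HKL}.

Finally, for a cardinality constraint, we show that the adaptive greedy algorithm achieves at least $(1-(1-\frac1k)^k)\NBR$. No decision tree can guarantee more, even for Stochastic Max Coverage and with unlimited computation.

\section{Preliminaries and Definitions}

We use the model of~\cite{HKL}. Let $N=\{1,\ldots,n\}$ be the set of items and $\states$ a set of $\ell\ge2$ states. A random assignment $a\in\states^n$ has independent coordinates with $\Pr[a_i=s]=p_{i,s}>0$. Let $\tau=\min_{i,s}p_{i,s}$. A partial assignment is a vector $b\in(\states\cup\{*\})^n$. We write $b'\succ b$ if $b'$ agrees with $b$ wherever $b_i\ne*$, and $b_{i\gets s}$ for $b$ with coordinate $i$ set to $s$. The partial assignment $a|_S$ equals $a$ on $S$ and $*$ elsewhere. We write $y^+=\max\{y,0\}$.

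A utility function $g$ maps partial assignments to $\R_{\ge0}$. Let $g(S,a)=g(a|_S)$ and $G(S)=\E_a[g(S,a)]$. Define
\[ \delta_b(i,s)=\begin{cases} g(b_{i\gets s})-g(b)&\text{if }b_i=*,\\ 0&\text{otherwise.}\end{cases} \]
Throughout, $g$ is \emph{monotone} ($\delta_b\ge0$) and \emph{submodular} ($\delta_{b'}\le\delta_b$ when $b'\succ b$). Equivalently, $g(\cdot,a)$ is a monotone submodular set function for every $a$. Hence so is $G$. We assume $g(*,\ldots,*)=0$, since subtracting this value can only increase the ratios we study.

We call $g$ \emph{extendable} if there is a monotone submodular set function $f$ on $N\times\states$ with $g(b)=f(\{(i,b_i):b_i\ne*\})$. A \emph{coverage} utility assigns a set of ground elements to each pair $(i,s)$ and counts the elements covered. Coverage utilities are extendable.

A \emph{state-independent constraint} is a nonempty family $\F\subseteq2^N$ of feasible sets, closed under taking subsets. A cardinality constraint has $\F=\{S:\abs S\le k\}$, and Stochastic Max Coverage combines it with a coverage utility. A \emph{solution} is a map $Q:\states^n\to\F$, and its value is $\E_a[g(Q(a),a)]$. It has the \emph{neighbor property} if
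\[ i\in Q(a)\iff i\in Q(a_{i\gets s})\qquad\text{for all }a,i,s. \]
We denote by \NONADAPT, \ADAPT, \NBR, and \OFFLINE the largest value of a constant solution, a decision tree, a solution with the neighbor property, and an arbitrary solution, respectively.

Let $x_i=\Pr[i\in Q(a)]$. If $Q$ has the neighbor property, the event $i\in Q(a)$ is independent of $a_i$. So for any functions $w_i:\states\to\R$,
\begin{equation}\label{eq:nbr}
\E_a\Bigl[\sum_{i\in Q(a)}w_i(a_i)\Bigr]=\sum_{i\in N}x_i\E[w_i(a_i)]\le\max_{S\in\F}\sum_{i\in S}\E[w_i(a_i)].
\end{equation}

We also use a standard fact. Let $f$ be a monotone submodular set function with $f(\varnothing)=0$, and let $T$ be a random subset of $S$ that contains each element with probability at least $q$. Then
\begin{equation}\label{eq:sample}
\E[f(T)]\ge q\,f(S).
\end{equation}
To see this, order $S$ and let $w_i$ be the marginal value of $i$ given its predecessors in $S$. Then $f(T)\ge\sum_{i\in T}w_i$ and $f(S)=\sum_{i\in S}w_i$.

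\section{Related Work}

Hellerstein et al.~\cite{HKL} gave the bound $\NONADAPT\ge(1-\frac1e)\NBR$ for Stochastic Max Coverage. This is the only previous result on \NBR that we know of. They also gave the bounds $\NONADAPT\ge\tau\ADAPT$ for binary states, and $\ADAPT\ge(1-e^{-\tau})\OFFLINE$ for a cardinality constraint.

Asadpour and Nazerzadeh~\cite{AN} proved an adaptivity gap of $\frac e{e-1}$ for matroid constraints. Their utilities are monotone and submodular on the lattice $\R_{\ge0}^n$. Such utilities are extendable: evaluate a set of item-state pairs at its coordinatewise maximum. For arbitrary prefix-closed constraints, Gupta, Nagarajan, and Singla~\cite{GNS} proved a gap of at most $3$ for items that are either active or inactive. Bradac, Singla, and Zuzic~\cite{BSZ} obtained the tight bound $2$ for all extendable utilities. These two proofs use induction on a decision tree and do not apply to \NBR. Like them, we evaluate the sets chosen by a solution on an independent copy of the states. The utilities of~\cite{HKL} are the monotone $\ell$-submodular functions~\cite{WZ}, which are known not always to be extendable~\cite{SGB}.

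A solution with the neighbor property resembles a strategy in a hat guessing game, where each player sees every hat but their own~\cite{Ebert,Feige,BHKL}. Aggarwal et al.~\cite{Auctions} used such games to design auctions. Our examples borrow three ideas from this literature: guessing by a modular sum, making wrong guesses occur together, and viewing strategies as lines in a hypercube. The example in the appendix also adapts the truncation technique of Balcan and Harvey~\cite{BH}. Our $n^{1/3}$ upper bound uses small ``fingerprints'' that determine larger ``containers,'' an idea from extremal combinatorics~\cite{KW,BMS,ST}. Our $\sqrt k$ upper bound uses the value of several independent copies of one item, as do the test scores of Sekar, Vojnovic, and Yun~\cite{SVY}.

Table~\ref{tbl} summarizes our results. The first three rows hold for both $\NBR/\ADAPT$ and $\NBR/\NONADAPT$. The last row is for $\NBR/\ADAPT$.

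\begin{table}[ht]
\centering
{\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}\hline
 & Coverage, or extendable & General\\\hline
Any constraint, given $\tau$ & $1/\tau$ & $1/\tau$\\\hline
Any constraint, given $\tau$ and $n$ & $\Theta(\min\{1/\tau,n^{1/3}\})$ & $\Theta(\min\{1/\tau,n^{1/3}\})$\\\hline
Feasible sets of size at most $k$ & $\Theta(\sqrt k)$ & $\Theta(k)$\\\hline
Cardinality constraint $k$ & $1/(1-(1-\frac1k)^k)$ & $1/(1-(1-\frac1k)^k)$\\\hline
\end{tabular}}
\caption{Worst-Case Gaps for the Neighbor Property}
\label{tbl}
\end{table}

\section{The Gap for State-Independent Constraints}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
For every state-independent constraint,
\[ \NBR\le\min\{1/\tau,\;303\,n^{1/3}\}\cdot\NONADAPT. \]
\end{theorem}

We have not optimized the constant. Both terms are needed, even if we compare with \ADAPT.

\begin{proposition}\label{prop:grid}
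Let $0<\tau\le\frac12$. Among instances with a coverage utility, binary states, and smallest probability $\tau$, the supremum of $\NBR/\ADAPT$ is $1/\tau$. Among those with $n$ items, it is $\Omega(\min\{1/\tau,n^{1/3}\})$.
\end{proposition}

The proposition follows from an example. By~\eqref{eq:nbr}, a solution that picks many items in a rare useful state must also pick many useless items. We arrange for all the useless ones to lie in a single row of a grid.

\begin{example}\label{ex:grid}
Fix integers $m\ge2$ and $u,K\ge1$, and a probability $p\le\frac12$. Take a grid with rows and columns indexed by $\Z_m$, and put $u$ items in each cell. Item $i$ lies in row $r_i$ and column $c_i$. It is \emph{active} ($a_i=1$) with probability $p$, and otherwise $a_i=0$. The utility is the number of rows containing an active tested item. A set is feasible if it meets at most $K+1$ rows and has more than one item in at most one row.

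For a decision tree, the utility is at most one plus the number of rows whose first tested item is active. Each such first test succeeds with probability $p$, whatever happened before. Hence
\begin{equation}\label{eq:gridadapt}
\ADAPT\le1+p\min\{m,K+1\}.
\end{equation}

Now fix $z\in\Z_m$ and let $h(a)=z+\sum_j(c_j-r_j)a_j\in\Z_m$. Put $i$ in $Q(a)$ if
\begin{enumerate}
\item[(i)] $h(a)-(c_i-r_i)a_i=r_i$,
\item[(ii)] no other item in the cell of $i$ is active, and
\item[(iii)] fewer than $K$ of the other cells in the column of $i$ contain an active item.
\end{enumerate}
None of these conditions depends on $a_i$, so $Q$ has the neighbor property. Condition (i) says that $r_i=h(a)$ if $i$ is inactive, and that $c_i=h(a)$ if $i$ is active. So the inactive items of $Q(a)$ lie in one row, and the active ones lie in one column. By (ii) the active ones lie in distinct rows, and by (iii) there are at most $K$ of them. Thus $Q(a)$ is feasible for every $a$, and its utility is its number of active items.

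If $z$ is uniformly random, then (i) holds with probability $1/m$ for each fixed $a$ and $i$. There are $m^2u$ items, so taking the best $z$ gives
\begin{equation}\label{eq:gridnbr}
\NBR\ge m\,u\,p\,(1-p)^{u-1}\Pr\bigl[\Bin(m-1,\,1-(1-p)^u)<K\bigr].
\end{equation}
\end{example}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Fix $\eps\in(0,1)$. Take $p=\tau$, $u=1$, and $m=\lfloor(1-\eps)K/\tau\rfloor$, and let $K\to\infty$. The probability in~\eqref{eq:gridnbr} tends to $1$. So $\NBR\ge(1-\eps-o(1))K$, while $\ADAPT\le\tau K+2$. Together with Theorem~\ref{thm:main}, this proves the first claim.

For the second, we may assume $n\ge9$. Take $m=u=K=\lfloor\min\{1/\tau,(n-1)^{1/3}\}\rfloor$ and $p=1/m\ge\tau$. Then~\eqref{eq:gridadapt} and~\eqref{eq:gridnbr} give
\begin{equation}\label{eq:cube}
\ADAPT\le2,\qquad \NBR\ge m\left(1-\tfrac1m\right)^{m-1}\ge m/e.
\end{equation}
Finally, add $n-m^3\ge1$ items that cover nothing, lie in no feasible set, and have state probabilities $\tau$ and $1-\tau$.
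\end{proof}

We turn to Theorem~\ref{thm:main}. The first lemma controls items that are very valuable on their own.

\begin{lemma}\label{lem:large}
Suppose $\NONADAPT=1$ and $Q$ has the neighbor property. Then $Z(a)=\sum_{i\in Q(a)}(g(\{i\},a)-2)^+$ satisfies $\E[Z]\le2$.
\end{lemma}

\begin{proof}
Let $v_i=g(\{i\},a)$, which depends only on $a_i$, and let $S\in\F$. Since $\E[\max_{i\in S}v_i]\le G(S)\le1$, with probability at least $\frac12$ no $v_i$ with $i\in S$ exceeds $2$. Consider the disjoint events that $i$ is the only item of $S$ with $v_i>2$. By independence,
\[ 1\ge\sum_{i\in S}\E\bigl[v_i\mathbf 1\{v_i>2\}\bigr]\Pr\bigl[v_j\le2\text{ for all }j\in S\setminus\{i\}\bigr]\ge\frac12\sum_{i\in S}\E[(v_i-2)^+]. \]
Now apply~\eqref{eq:nbr}.
\end{proof}

Next, let $a'$ be a second assignment, and write $\delta_P$ for $\delta_{a'|_P}$. For $\theta>0$, define the \emph{excess} of an item $i$ over a set $P$ by
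\[ \ex_\theta(i,P)=\sum_{s\in\states}p_{i,s}\,(\delta_P(i,s)-\theta)^+. \]
The excess is nonincreasing in $P$. The \emph{fingerprint} $P_\theta(S)$ of a set $S$ is built as follows. Start with $P=\varnothing$, scan the items $i\in S$ in increasing order, and add $i$ to $P$ whenever $\delta_P(i,a'_i)>\theta$. Both the excess and the fingerprint depend on $a'$.

\begin{lemma}\label{lem:finger}
For every $S$ and $a'$ we have $\abs{P_\theta(S)}\le g(S,a')/\theta$. If $a'$ is drawn from the product distribution, then
\[ \E_{a'}\Bigl[\sum_{i\in S}\ex_\theta(i,P_\theta(S))\Bigr]\le G(S). \]
\end{lemma}

\begin{proof}
Let $P^i$ be the current set when $i$ is scanned. The marginals $\delta_{P^i}(i,a'_i)$ of the added items each exceed $\theta$, and they sum to $g(P_\theta(S),a')\le g(S,a')$. This proves the first claim. It also shows that
\[ \sum_{i\in S}(\delta_{P^i}(i,a'_i)-\theta)^+\le g(S,a'). \]
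Since $a'_i$ is independent of $a'|_{P^i}$, the $i$-th term has expectation $\E[\ex_\theta(i,P^i)]$. This is at least $\E[\ex_\theta(i,P_\theta(S))]$, because $P^i\subseteq P_\theta(S)$.
\end{proof}

The last lemma lets us measure marginals against $a'$ without giving any item two states.

\begin{lemma}\label{lem:hybrid}
For all sets $S,D$ and assignments $a,a'$,
\[ g(S,a)\le g(S\cap D,a)+g(D,a')+\sum_{i\in S}\delta_D(i,a_i). \]
\end{lemma}

\begin{proof}
We have $g(S,a)\le g(S\cap D,a)+g(S\setminus D,a)$. Let $b$ equal $a'$ on $D$, $a$ on $S\setminus D$, and $*$ elsewhere. Monotonicity gives $g(S\setminus D,a)\le g(b)$. Submodularity gives $g(b)\le g(D,a')+\sum_{i\in S\setminus D}\delta_D(i,a_i)$.
\end{proof}

The idea of the proof is as follows. A fingerprint determines a container, which consists of the items of small excess over it. A few feasible sets reduce the excess of so many items that only a small part of each container is left. There are few containers, so even an offline choice among these remaining parts gains little.

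\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound $1/\tau$ is a routine resampling argument and holds even for \OFFLINE. Let $Q$ be any solution and $a'$ an independent copy of $a$. Given $a$, the set $T=\{i\in Q(a):a'_i=a_i\}$ contains each item of $Q(a)$ with probability at least $\tau$. By monotonicity and~\eqref{eq:sample},
\[ \NONADAPT\ge\E[g(Q(a),a')]\ge\E[g(T,a)]\ge\tau\E[g(Q(a),a)]. \]
In particular we may assume $\NONADAPT>0$, and scale $g$ so that $\NONADAPT=1$. Let $R=n^{1/3}$, and let $Q$ be an optimal solution with the neighbor property.

\emph{Step 1: removing frequent items.} Let $H=\{i:x_i>1/R\}$. By~\eqref{eq:sample}, $1\ge\E[G(Q(a)\cap H)]\ge G(H)/R$. So deleting $H$ from every $Q(a)$ loses value at most $G(H)\le R$. It also preserves feasibility and the neighbor property. From now on $Q$ denotes the resulting solution and $V$ its value. Thus $\NBR\le V+R$ and
\begin{equation}\label{eq:size}
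\E[\abs{Q(a)}]=\sum_ix_i\le R^2.
\end{equation}

\emph{Step 2: fixing $a'$.} Set $\theta_0=2$, $\theta_1=1/\sqrt R$, and $\theta_2=1/R$. For $j\in\{1,2\}$ write $P_j$ and $\ex_j$ for $P_{\theta_j}$ and $\ex_{\theta_j}$. Call a feasible set $S$ \emph{typical} for $a'$ if
\[ g(S,a')+\sum_{j=1}^2\sum_{i\in S}\ex_j(i,P_j(S))\le6. \]
By Lemma~\ref{lem:finger}, the left side has expectation at most $3$ over $a'$. So each feasible set is typical with probability at least $\frac12$. By averaging, we can fix $a'$ so that its family $\T$ of typical sets satisfies
\begin{equation}\label{eq:typical}
\E_a\bigl[g(Q(a),a)\,\mathbf 1\{Q(a)\in\T\}\bigr]\ge V/2.
\end{equation}
All remaining expectations are over $a$ alone. For $S\in\T$ define the \emph{container}
\[ C_j(S)=\{i\in N:\ex_j(i,P_j(S))\le1/R\}. \]
It depends on $S$ only through $P_j(S)$. Since $S$ is typical,
\begin{equation}\label{eq:container}
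\abs{P_j(S)}\le6/\theta_j\le6R\qquad\text{and}\qquad\abs{S\setminus C_j(S)}\le6R.
\end{equation}

\emph{Step 3: removing large containers.} For each $j\in\{1,2\}$, start with $U_j=N$. While some $S\in\T$ has $\abs{C_j(S)\cap U_j}>R^2$, select such an $S$ and delete $C_j(S)$ from $U_j$. Since $n=R^3$, at most $R$ sets are selected for each $j$. Let $A$ be the union of all selected sets. By subadditivity,
\begin{equation}\label{eq:A}
G(A)\le2R\qquad\text{and}\qquad g(A,a')\le12R.
\end{equation}
If $i\notin U_j$, then $i\in C_j(S)$ for a selected set $S$. Since $P_j(S)\subseteq A$, this gives $\ex_j(i,A)\le1/R$.

\emph{Step 4: bounding the marginals.} Let $\phi_j(y)=\min\{(y-\theta_j)^+,\,\theta_{j-1}-\theta_j\}$. For $y\ge0$,
\begin{equation}\label{eq:layers}
y\le1/R+\phi_2(y)+\phi_1(y)+(y-2)^+.
\end{equation}
Define
\[ X_j=\sum_{i\in Q(a)\setminus U_j}\phi_j(\delta_A(i,a_i)),\qquad
Y_j=\max_{S\in\T}\sum_{i\in C_j(S)\cap U_j}\phi_j(\delta_{P_j(S)}(i,a_i)). \]
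The sets $A$ and $U_j$ do not depend on $a$. So~\eqref{eq:nbr} and~\eqref{eq:size} give $\E[X_j]\le\sum_{i\notin U_j}x_i\ex_j(i,A)\le R$.

Let $W$ be one of the sums in the definition of $Y_j$. It has at most $R^2$ independent terms, each in $[0,\theta_{j-1}]$ and with mean at most $1/R$. Since $e^y\le1+2y$ on $[0,1]$, we get $\E[e^{W/\theta_{j-1}}]\le e^{2R/\theta_{j-1}}$. The sum $W$ is determined by $P_j(S)$, so by~\eqref{eq:container} there are at most $(n+1)^{6/\theta_j}$ different sums. Bounding the largest exponential by the sum of all of them and using Jensen's inequality,
\[ \E[Y_j]\le2R+6\,\frac{\theta_{j-1}}{\theta_j}\ln(n+1)\le2R+12\sqrt R\,\ln(n+1)\le38R. \]
The last step uses $\ln(n+1)\le\ln2+3\ln R\le3\sqrt R$.

\emph{Step 5: adding up.} Suppose $S=Q(a)$ is typical. We apply Lemma~\ref{lem:hybrid} with $D=A\cup P_1(S)\cup P_2(S)$. The two fingerprints are subsets of $Q(a)$ with at most $12R$ items in total. So, with $Z$ as in Lemma~\ref{lem:large},
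\[ g(S\cap D,a)\le g(A,a)+24R+Z,\qquad g(D,a')\le g(A,a')+g(S,a')\le12R+6. \]
For each $j$, every item of $S$ lies in $S\setminus C_j(S)$, in $S\setminus U_j$, or in $C_j(S)\cap U_j$. We use $\phi_j\le2$ in the first case, $\delta_D\le\delta_A$ in the second, and $\delta_D\le\delta_{P_j(S)}$ in the third. With~\eqref{eq:container} and~\eqref{eq:layers}, this gives
\[ \sum_{i\in S}\delta_D(i,a_i)\le\frac{\abs{Q(a)}}R+Z+\sum_{j=1}^2(12R+X_j+Y_j). \]
Hence, for every $a$,
\[ g(Q(a),a)\,\mathbf 1\{Q(a)\in\T\}\le g(A,a)+60R+6+2Z+\frac{\abs{Q(a)}}R+\sum_{j=1}^2(X_j+Y_j). \]
By~\eqref{eq:size}, \eqref{eq:A}, Lemma~\ref{lem:large}, and Step 4, the right side has expectation at most $141R+10\le151R$. Now~\eqref{eq:typical} gives $V\le302R$, and so $\NBR\le303R$.
\end{proof}

\section{Gaps for Feasible Sets of Bounded Size}

In this section $n$ and $\tau$ are arbitrary, and we bound the gap in terms of the size of the feasible sets.

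\begin{theorem}\label{thm:rank}
Suppose every feasible set has at most $k\ge1$ items. Then $\NBR\le k\cdot\NONADAPT$. If $g$ is extendable, then $\NBR\le(2\sqrt k+1)\NONADAPT$.
\end{theorem}

The second bound is tight up to a constant factor. The coverage instance in~\eqref{eq:cube} has $\NBR/\ADAPT\ge m/(2e)$, and its feasible sets have at most $m^2+m-1$ items. The first bound is also tight up to a constant factor, so extendability cannot be dropped from the second.

\begin{proposition}\label{prop:rank}
There are instances with feasible sets of size at most $k$ for which $\ADAPT\le6$ and $\NBR\ge(\frac12-o(1))k$ as $k\to\infty$.
\end{proposition}

We construct these instances in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $Q$ have the neighbor property. Since $g(Q(a),a)\le\sum_{i\in Q(a)}g(\{i\},a)$, the first bound follows from~\eqref{eq:nbr}.

Now let $f$ be a monotone submodular extension of $g$. Let $a^1,a^2,\ldots$ be independent copies of $a$. Put $B_i^t=\{(i,a_i^1),\ldots,(i,a_i^t)\}$ and $\psi_i(t)=\E[f(B_i^t)]$. By submodularity the increments of $\psi_i$ are nonincreasing, and $\psi_i(0)=0$. So for $t\ge1$,
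\[ d_i:=\psi_i(t)-\psi_i(t-1)\le\psi_i(t)/t. \]
Let $S\in\F$ and $i\in S$. Add the pairs of $B_i^t$ to the set $\{(j,a_j):j\in S\setminus\{i\}\}$. Monotonicity and submodularity of $f$ give
\[ \psi_i(t)\le G(S\setminus\{i\})+t\,\bigl(G(S)-G(S\setminus\{i\})\bigr). \]
Since $G$ is submodular, the differences $G(S)-G(S\setminus\{i\})$ sum to at most $G(S)$. Therefore
\begin{equation}\label{eq:d}
\sum_{i\in S}d_i\le\left(\frac kt+1\right)\NONADAPT.
\end{equation}
Next, add the pairs $(i,a_i)$ with $i\in Q(a)$ to the set $\bigcup_{i\in Q(a)}B_i^{t-1}$. In the same way we get
\[ g(Q(a),a)\le\sum_{r=1}^{t-1}g(Q(a),a^r)+\sum_{i\in Q(a)}\Bigl(f\bigl(B_i^{t-1}\cup\{(i,a_i)\}\bigr)-f\bigl(B_i^{t-1}\bigr)\Bigr). \]
The first sum has expectation at most $(t-1)\NONADAPT$. Applying the equality in~\eqref{eq:nbr} with $a^1,\ldots,a^{t-1}$ fixed, and then averaging, shows that the second has expectation $\sum_ix_id_i=\E[\sum_{i\in Q(a)}d_i]$. By~\eqref{eq:d}, $\NBR\le(t+k/t)\NONADAPT$. Take $t=\lceil\sqrt k\rceil$.
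\end{proof}

\section{The Gap for a Cardinality Constraint}

In this section $\F=\{S:\abs S\le k\}$, where $1\le k\le n$. Let $\alpha_k=1-(1-\frac1k)^k$. The Adaptive Greedy algorithm of Golovin and Krause~\cite{GK} makes $k$ tests. Each time, it picks an untested item of largest expected marginal utility given the outcomes so far, breaking ties by index. We denote its value by \AGREEDY.

\begin{theorem}\label{thm:card}
For a cardinality constraint, $\AGREEDY\ge\alpha_k\NBR$. For every $k$ and $\eps>0$, there is an instance of Stochastic Max Coverage with $\ADAPT\le(\alpha_k+\eps)\NBR$.
\end{theorem}

In particular, the constant in the bound $\NONADAPT\ge(1-\frac1e)\NBR$ of~\cite{HKL} cannot be improved even if \NONADAPT is replaced by \ADAPT.

The first statement follows the usual greedy analysis. For the second we use Pippenger's covering theorem.

\begin{lemma}[{\cite[Theorem 4.7.1]{AS}}]\label{lem:pip}
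For every integer $\ell\ge2$ and reals $\kappa\ge1$, $\eta>0$, there are $\gamma>0$ and $d_0$ such that the following holds for all $v\ge d\ge d_0$. Suppose an $\ell$-uniform hypergraph on $v$ vertices has all degrees positive and less than $\kappa d$, all but $\gamma v$ of its degrees within $(1\pm\gamma)d$, and fewer than $\gamma d$ edges through any two distinct vertices. Then its vertices can be covered by at most $(1+\eta)v/\ell$ edges.
\end{lemma}

In such a cover, at most $2\eta v$ edges contain a vertex that is covered more than once. Deleting them leaves a matching that covers at least $(1-2\eta\ell)v$ vertices.

\begin{proof}[Proof of Theorem~\ref{thm:card}]
Let $Q$ attain \NBR, and let $b$ be the partial assignment seen by Adaptive Greedy after $t<k$ tests. For $a\succ b$,
\[ g(Q(a),a)\le g(b)+\sum_{i\in Q(a)}\delta_b(i,a_i). \]
Conditioned on $a\succ b$, the untested states keep their product distribution. So for untested $i$, the event $i\in Q(a)$ is still independent of $a_i$. The conditional expectation of the sum is therefore at most $k$ times the expected gain of the next greedy test. If $u_t$ is the expected utility after $t$ tests, we get $\NBR\le u_t+k(u_{t+1}-u_t)$. By induction, $u_k\ge\alpha_k\NBR$.

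For the second statement we may assume $k\ge2$. Take $k$ groups of $\ell d$ items each, with states uniform in $\Z_\ell$. The ground set consists of all vectors $y\in\{1,\ldots,k\}^{\Z_\ell}$. An item of group $t$ in state $s$ covers $\{y:y_s=t\}$. We measure utility as the fraction of the ground set covered.

At most $k$ items in distinct states cover at most a fraction $\alpha_k$. A decision tree sees a repeated state with probability at most $k^2/\ell$. Hence $\ADAPT\le\alpha_k+k^2/\ell$. On the other hand, $k$ items in the same state, one from each group, cover everything. We show that a solution with the neighbor property can almost always pick such items.

Let $h(a)=\sum_ja_j\in\Z_\ell$. For each group $t$, define an $\ell$-uniform hypergraph on the vertex set $\Z_\ell^n$. Its edges are the lines $\{a_{i\gets s}:s\in\Z_\ell\}$ such that $i$ is in group $t$ and $\sum_{j\ne i}a_j=0$. We call $i$ the direction of the edge. A vertex $a$ lies on an edge in direction $i$ exactly when $a_i=h(a)$.

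Two vertices share at most one edge, and every degree is at most $\ell d$. Since $k\ge2$, the value $h(a)$ is independent of the states in group $t$. So the degree of a random vertex has distribution $\Bin(\ell d,1/\ell)$. Fix $\ell$ and let $d\to\infty$. After discarding the $o(1)$ fraction of isolated vertices, Lemma~\ref{lem:pip} applies with $\kappa=\ell+1$ and any fixed $\eta$. We obtain a matching $M_t$ that covers a $1-o(1)$ fraction of $\Z_\ell^n$.

Put an item $i$ of group $t$ in $Q(a)$ if $a$ lies on an edge of $M_t$ in direction $i$. This condition does not depend on $a_i$. Since $M_t$ is a matching, $Q(a)$ has at most one item from each group, and so is feasible. With probability $1-o(1)$ it has an item from every group, and all of these are in state $h(a)$. Thus $\NBR\ge1-o(1)$. Choosing $\ell$ large and then $d$ large completes the proof.
\end{proof}

\appendix
\section{Appendix: Proof of Proposition~\ref{prop:rank}}

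In this example the items are lines of a sparse incidence structure, and the state of a line is one of its points. Lines through a common point have large utility if they are all in that state, and constant utility if none of them is.

\begin{example}
Let $k\ge2$. For all integers $r,s,t\ge2$ there is a finite bipartite graph of girth $2t$ with all degrees $r$ on one side and all degrees $s$ on the other~\cite{FLSUW}. Take such a graph, of girth greater than $4k$, between a set $N$ of items of degree $2k$ and a set $\Gamma$ of \emph{points} of degree $k^2$. Then $n/\abs\Gamma=k/2$. Let $\Gamma_i$ be the set of points adjacent to item $i$. Two items share at most one point.

We identify the $2k$ states of item $i$ with $\Gamma_i$ and give them equal probability. A set is feasible if it has at most $k$ items and they are all adjacent to a common point.

\emph{The utility.} Let $\pi(j)=(2j-3)^+$. For $J\subseteq\Gamma$ and $S\subseteq N$, define
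\begin{align*}
\rho(J)&=3\abs J-\sum_{i\in N}\pi(\abs{J\cap\Gamma_i}),\\
\Phi_a(J,S)&=\rho(J)+\abs{\{i\in S:J\cap\Gamma_i\subseteq\{a_i\}\}},\\
g(S,a)&=\min\Bigl\{k,\ \min_{\abs J\le k}\Phi_a(J,S)\Bigr\}.
\end{align*}
Then $g(S,a)$ depends only on $a|_S$, and it is monotone in $S$.

If $\abs J\le2k$, the girth condition implies that the edges incident to $J$ form a forest. Counting its edges gives $\sum_i(\abs{J\cap\Gamma_i}-1)^+\le\abs J$. Since $\pi(j)\le2(j-1)^+$, we get
\begin{equation}\label{eq:rho}
\rho(J)\ge\abs J\qquad\text{for }\abs J\le2k.
\end{equation}
So $g\ge0$ and $g(\varnothing,a)=0$. Moreover,
\begin{equation}\label{eq:trunc}
g(S,a)\le\Phi_a(J,S)\qquad\text{for }\abs J\le2k,
\end{equation}
by definition when $\abs J\le k$, and by~\eqref{eq:rho} otherwise.

\emph{Submodularity.} Fix $a$. We claim that $\Phi_a$ is a submodular set function on the disjoint union of $\Gamma$ and $N$. Let $\chi_i(J)$ be the indicator of $J\cap\Gamma_i\subseteq\{a_i\}$. It suffices to show that each term
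\[ \mathbf 1\{i\in S\}\,\chi_i(J)-\pi(\abs{J\cap\Gamma_i}) \]
has a nonpositive second difference with respect to any two distinct new elements. The term depends only on the item $i$ and the points of $\Gamma_i$. For $i$ and a point, the second difference is nonpositive because $\chi_i$ is nonincreasing. For two points of $\Gamma_i\setminus J$, the second difference of $\chi_i$ is at most $\chi_i(J)$. That of $\pi$ is $1$ when $\abs{J\cap\Gamma_i}\le1$, and $0$ otherwise. Since $\chi_i(J)=1$ implies $\abs{J\cap\Gamma_i}\le1$, the claim follows.

Now let $S,S'\subseteq N$. If $g(S,a)$ or $g(S',a)$ equals $k$, the submodular inequality follows from monotonicity and $g\le k$. Otherwise let $J$ and $J'$ attain the two minima. By the claim and~\eqref{eq:trunc},
\begin{align*}
g(S,a)+g(S',a)&\ge\Phi_a(J\cup J',S\cup S')+\Phi_a(J\cap J',S\cap S')\\
&\ge g(S\cup S',a)+g(S\cap S',a).
\end{align*}

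\emph{Adaptive solutions.} A single item has utility at most $1$. Once a decision tree has tested two items, their common point $y$ is determined, and every later item must be adjacent to $y$. Taking $J=\{y\}$ bounds the utility by $3$ plus the number of tested items in state $y$. Each test after the second finds state $y$ with probability $\frac1{2k}$. Hence $\ADAPT\le3+2+\frac12\le6$.

\emph{A solution with the neighbor property.} Identify $\Gamma$ with the group $\Z_{\abs\Gamma}$, fix $z\in\Gamma$, and let $h(a)=z+\sum_ja_j$. Put $i$ in $Q(a)$ if
\begin{enumerate}
\item[(i)] $z+\sum_{j\ne i}a_j=0$, that is, $a_i=h(a)$, and
\item[(ii)] for every $y\in\Gamma_i$, fewer than $k$ items other than $i$ are in state $y$.
\end{enumerate}
Neither condition depends on $a_i$. All items of $Q(a)$ are in state $h(a)$, and by (ii) there are at most $k$ of them. So $Q(a)$ is feasible.

The sets $\Gamma_i\setminus\{h(a)\}$ for $i\in Q(a)$ are disjoint, so any $J$ meets at most $\abs J$ of them. By~\eqref{eq:rho}, for $\abs J\le k$ we have $\Phi_a(J,Q(a))\ge\abs J+(\abs{Q(a)}-\abs J)$. Therefore $g(Q(a),a)\ge\abs{Q(a)}$.

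For $y\in\Gamma_i$, the number of other items in state $y$ has distribution $\Bin(k^2-1,\frac1{2k})$. By the Chernoff bound, it is at least $k$ with probability at most $e^{-k/6}$. So (ii) holds with probability at least $1-2ke^{-k/6}$. If $z$ is uniformly random, then (i) holds with probability $1/\abs\Gamma$ for each fixed $a$ and $i$. Taking the best $z$ gives
\[ \NBR\ge\frac n{\abs\Gamma}\bigl(1-2ke^{-k/6}\bigr)=\left(\frac12-o(1)\right)k, \]
as required. \qed
\end{example}

\end{document}
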